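# How Slowly Can an Expansion Function Vanish? A Sharp Logarithmic Law for Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Ye et al. (2021), guarantees for out-of-distribution (OOD) generalization rest on an expansion function $s$. It converts the variation $\varepsilon$ of a feature on the training domains into a bound $s(\varepsilon)$ on its variation over all domains. We ask how fast $s(\varepsilon)$ tends to zero when the domains depend analytically on $q$ parameters, the features have VC dimension $p$, and $m$ training domains are drawn at random. For $m>2p$, the worst-case answer is

$$s(\varepsilon)=\big(\ln(1/\varepsilon)\big)^{-\Theta(m^{1+1/q}/p)}\qquad(\varepsilon\to0).$$

The upper bound covers every unseen domain, even when all training domains come from a small region. It also applies in total variation to ReLU networks with unbounded weights. The lower bound holds for every placement of the training domains and every informativeness threshold below 1. In particular, no finite number of domains guarantees a power law, even for a network with two hidden neurons.

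## 1 Introduction

A model is usually trained on a few domains and deployed on many others. A common strategy is to learn features whose distributions agree across the training domains. The agreement is never exact, so the value of this strategy depends on how much a small discrepancy can grow in an unseen domain.

Ye et al. [1] describe this growth by an *expansion function* $s$ and bound the OOD error in terms of it. Their general theorems take $s$ as an assumption. The expansion functions they derive, for Colored MNIST and for a Gaussian example, are linear, and their lower bound presumes a finite slope at the origin. This leaves a basic question: **which expansion function can one count on, knowing only that the domains vary regularly and the features have bounded complexity?**

We study this question for domains that depend analytically on finitely many parameters. It is tempting to expect a power law. Exact identities between analytic functions are known to follow from finitely many generic measurements [8, 9, 10]. In finite-dimensional analytic inverse problems, uniqueness then improves to Hölder stability [11]. However, the probability that a feature exceeds a threshold need not be analytic in the *weights* of the feature. We show that the true worst-case rate is logarithmic, and we determine the order of its exponent.

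**Contributions.**

- We prove that $m$ random training domains give an expansion function $O((\ln(1/\varepsilon))^{-\kappa})$, with $\kappa$ of order $m^{1+1/q}/p$. We extend the result to total variation for ReLU networks.
- We prove a lower bound whose exponent has the same order in $m$ and $p$. It also holds for the OOD error of a classifier.
- We show that the logarithmic rate already occurs for thresholds on the line, and that informativeness does not remove it.

Section 2 recalls the definitions of [1], and Section 3 gives our setting. Section 4 states the bounds. Section 5 discusses further related work, Section 6 concludes, and Section 7 contains the proofs.

## 2 Preliminary

We consider classification with $K$ balanced classes. Let $P_y^e$ be the law of the input $X\in\mathcal X$ given the label $y$ in domain $e$. The training domains form a subset $\mathcal E_{avail}$ of $\mathcal E_{all}$. A feature is a measurable map $\phi:\mathcal X\to\mathbb R$, and $\phi_\#P$ is its law under $P$.

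For a distance $\rho$ between distributions, the *variation* and *informativeness* of [1] are

$$\mathcal V(\phi,\mathcal E)=\max_y\sup_{e,e'\in\mathcal E}\rho(\phi_\#P_y^e,\phi_\#P_y^{e'}),$$

$$\mathcal I(\phi,\mathcal E)=\frac1{K(K-1)}\sum_{y\ne y'}\inf_{e\in\mathcal E}\rho(\phi_\#P_y^e,\phi_\#P_{y'}^{e}).$$

An *expansion function* is a nondecreasing function with $s(\varepsilon)\ge\varepsilon$ and $s(0+)=s(0)=0$. The problem is *$(s,\delta)$-learnable* over a feature space $\Phi$ if

$$\mathcal V(\phi,\mathcal E_{all})\le s\big(\mathcal V(\phi,\mathcal E_{avail})\big)\quad\text{for all }\phi\in\Phi\text{ with }\mathcal I(\phi,\mathcal E_{avail})\ge\delta .$$

We take $\rho$ to be total variation (TV) or the Kolmogorov–Smirnov distance (KS), which is the uniform distance between distribution functions. We have $\mathrm{KS}\le\mathrm{TV}\le1$, and the two distances agree for binary features. It is therefore enough to specify $s$ on $(0,1]$.

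For a classifier $f$, the OOD error $\mathrm{err}(f)$ is its largest 0–1 risk on $\mathcal E_{all}$ minus its largest 0–1 risk on $\mathcal E_{avail}$.

## 3 Framework of Analytic OOD Problems

Throughout, $\mathcal E_{all}=[0,1]^q$. For $0<r\le1$, let $\Omega_r$ be the set of $z\in\mathbb C^q$ whose coordinates are all at distance less than $r$ from $[0,1]$.

**Definition 3.1 (Analytic Problem).** A problem is *$r$-analytic* if there is a finite measure $\nu$ on $\mathcal X$ with the following property. For every label $y$ and measurable set $A$, the function $e\mapsto P_y^e(A)$ extends holomorphically to $\Omega_r$, with modulus at most $\nu(A)$.

**Definition 3.2 (Growth Exponent).** Let $p\ge1$ be an integer. A feature space $\Phi$ has *growth exponent $p$* if the sets $\{\phi>t\}$, for $\phi\in\Phi$ and $t\in\mathbb R$, cut out $O(N^p)$ subsets of any $N$ inputs.

The $m$ training domains are drawn independently from a density on $[0,1]^q$ bounded by $\Lambda$. This density may be supported on a small box, so the setting includes extrapolation.

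**Examples.** Definition 3.1 holds whenever the class-conditional densities extend holomorphically in $e$ with an integrable envelope. It is preserved when a fixed measurable map is applied to the inputs. It therefore covers latent Gaussian mixtures with analytic weights, means and nondegenerate covariances, observed through any fixed rendering map. It also covers Colored MNIST, which is affine in $e$. By Sauer's lemma, Definition 3.2 holds if the sets $\{\phi>t\}$ have VC dimension at most $p$.

**Role of the assumptions.** Infinite differentiability would not suffice, since a smooth family can be constant on the training region and vary elsewhere. Some genericity is also needed, since an analytic family can take the same value at any prescribed finite set of domains.

## 4 Bounds on the Expansion Function

**Theorem 4.1 (Main Theorem).** *Consider an $r$-analytic problem and a feature space with growth exponent $p$, and let $\rho=\mathrm{KS}$. There are constants $c,C>0$, depending only on $q,r,\Lambda$, such that the problem is $(s,0)$-learnable with*

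$$s(\varepsilon)=C_0\big(\ln(2/\varepsilon)\big)^{-\kappa}$$

*in each of the following cases:*

*(a) if $m\ge p+2$, almost surely, with $\kappa=c\,(m-p)^2/(pm)$;*

*(b) if $m>2p$, with probability at least $1-C\exp(-cm)$, with $\kappa=c\,m^{1+1/q}/p$.*

*The finite factor $C_0$ may depend on the problem, on $\Phi$ and on the drawn domains.*

For binary features, this is already a statement about total variation. The next theorem gives total variation for networks with continuous outputs.

**Theorem 4.2 (ReLU Features).** *Let $\Phi$ consist of all ReLU networks $\mathbb R^d\to\mathbb R$ of a fixed architecture with $p$ parameters, including an output bias. Suppose the problem is $r$-analytic. Suppose also that, for some fixed $B$, each $P_y^e$ is a linear combination of at most $B$ log-concave probability measures with coefficients in $[-B,B]$. Then Theorem 4.1 holds for $\rho=\mathrm{TV}$, with $\kappa/3$ in place of $\kappa$.*

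The additional hypothesis covers Gaussian mixtures. It also covers densities with uniformly bounded $C^2$ norm on a convex body, since these are differences of two positive concave functions.

**Discussion.** Theorem 4.2 supplies the learnability hypothesis in the upper bounds of [1], with no constraint on weights or informativeness. Theorem 4.1 also bounds the 0–1 error directly. The risk of $f$ in domain $e$ is $1-K^{-1}\sum_yP_y^e(f=y)$. Hence, if the indicators $\mathbf 1\{f=y\}$ belong to $\Phi$,

$$\mathrm{err}(f)\le s\Big(\max_y\mathcal V(\mathbf 1\{f=y\},\mathcal E_{avail})\Big).$$

**Proof Sketch of Theorem 4.1.** Fix a training domain $e_0$. We must bound an analytic function $G(e)=P_y^e(\phi>t)-P_y^{e_0}(\phi>t)$ whose modulus is at most $\varepsilon$ at the training domains.

**Step 1.** Treat Taylor coefficients below $2^{-b}$ as zero. This defines an apparent order of vanishing at each training domain. If that order stays constant while $b$ grows by a fixed factor, some derivative of $G$ is very small there and has a much larger slope. A covering argument shows that this cannot happen at many random domains at once.

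**Step 2.** Consequently, a constant fraction of the apparent orders must rise each time $b$ is divided by $1+O(p/m)$. Starting from $b=\log_2(1/\varepsilon)$, we find that $G$ nearly vanishes to order $J\asymp(m/p)\ln\ln(1/\varepsilon)$ at a constant fraction of the training domains.

**Step 3.** A Schwarz lemma for random points gives $|G|\lesssim\exp(-cJm^{1/q})$ on the whole cube.

The next theorem shows that the resulting exponent has the right order.

**Theorem 4.3 (Lower Bound).** *Let $q\ge1$, $m\ge p\ge1$ and $0<\delta<1$. There are a $1$-analytic problem with two classes and a space $\Phi$ of binary features of VC dimension at most $p$ with the following property. For all sufficiently small $\varepsilon$ and **every** set of $m$ training domains, some $\phi\in\Phi$ satisfies*

$$\mathcal I(\phi,\mathcal E_{avail})\ge\delta,\qquad \mathcal V(\phi,\mathcal E_{avail})\le\varepsilon,\qquad \mathcal V(\phi,\mathcal E_{all})\ge\big(\ln(1/\varepsilon)\big)^{-1200\,q\,m^{1+1/q}/p}.$$

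*The last expression is also a lower bound on $\mathrm{err}(f)$ for the classifier that predicts class 1 exactly when $\phi=1$.*

*For $p=1$, one can take $\Phi$ to be the thresholds $\mathbf 1\{x\le t\}$ on the line, with class-conditional laws satisfying the hypotheses of Theorem 4.2. The three displayed inequalities, with $p=1$, then also hold in total variation for a ReLU network with two hidden neurons.*

By monotonicity, every $s$ that makes this problem $(s,\delta)$-learnable obeys the same lower bound. Equivalently, for $m>2p$, guaranteeing variation $\eta$ on all domains requires, in the worst case, training variation

$$\exp\big(-\eta^{-\Theta(p/m^{1+1/q})}\big).$$

## 5 More Related Works

Several works count the domains needed to identify exactly invariant features in linear or Gaussian models [2, 3, 4]. Kamath et al. [5] are closest to our setting. They consider analytically parametrized domains and transfer exact invariance from generic training domains when there are finitely many representations. PAC analyses [6, 7] allow approximate performance on the training domains and control most domains drawn from the same distribution. An expansion function must control every domain, and must tend to zero while $m$ stays fixed.

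The count $p+2$ in Theorem 4.1(a) is analogous to Sontag's theorem on generic experiments [8] and its extensions [9, 10]. Our contribution is the optimal modulus of stability. Cârstea [11] obtains Hölder stability when the measurements are analytic in a finite-dimensional unknown. Theorem 4.3 shows that analyticity in the measurement variable alone does not give such a bound.

We use several existing ideas. The union bound over nets follows Sauer, Yorke and Casdagli [12], and the nets come from Dudley's packing argument [13]. Reducing multiple zeros to simple zeros by $L^2$ estimates is the method of Bombieri, Skoda and Waldschmidt; see [14]. The lower bound uses Abel–Gontcharoff polynomials [15] and Reed–Solomon codes.

## 6 Conclusion

For analytic families of domains and VC classes of features, the worst-case expansion function is a negative power of $\ln(1/\varepsilon)$, with exponent of order $m^{1+1/q}/p$ for $m>2p$. More training domains improve the exponent superlinearly, but no finite number guarantees a power law.

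These results describe the limit $\varepsilon\to0$ with $m$ fixed. We do not estimate $C_0$, and our exponents need not match when $m$ is close to $p$. Particular problems, such as Colored MNIST, have much better expansion functions than the worst case.

## 7 Appendix: Proofs

### 7.1 Proof of Theorem 4.1

Write $E=[0,1]^q$ and $\|F\|=\max_E|F|$. Denote the training domains by $e_0,\dots,e_n$, where $n=m-1$. They are almost surely distinct. A function *vanishes to order $J$* at a point if all its derivatives of order less than $J$ vanish there. The constants $c,C$ depend only on $q,r,\Lambda$. Constants in $O(\cdot)$ may also depend on $m$, the problem and $\Phi$.

The first lemma collects classical facts.

**Lemma 7.1.** *Let $F$ be holomorphic on $\Omega_r$, with $|F|\le1$ and $\sigma=\|F\|>0$.*

*(i) If $q=1$, then $F$ has at most $C\ln(1/\sigma)$ zeros in $[0,1]$, counted with multiplicity. For any $q$, if $F$ vanishes to order $J$ at a point of $E$, then $\sigma\le\exp(-cJ)$.*

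*(ii) If $|F|\le\eta\le1$ on a set $S\subset E$ of Lebesgue measure at least $\mu>0$, then $\sigma\le\eta^\theta$ for some $\theta=\theta(q,r,\mu)>0$.*

*Proof.* First let $q=1$, and let $\psi$ map $\Omega_r$ conformally onto the unit disc. For each of the $N$ zeros $a$ of $F$ in $\Omega_{r/2}$, put $B_a=(\psi-\psi(a))/(1-\overline{\psi(a)}\psi)$. By compactness,

$$c|t-a|\le|B_a(t)|\le1-c\qquad(t\in[0,1]).$$

Write $F=F_0\prod B_a$. The maximum principle gives $|F_0|\le1$. Hence $\sigma\le(1-c)^N$ and $N\le C\ln(1/\sigma)$.

The function $F_0$ has no zeros in $\Omega_{r/2}$, and $\|F_0\|\ge\sigma$. Harnack's inequality for $-\ln|F_0|$ gives $|F_0|\ge\sigma^C$ on $[0,1]$. The average of $\ln|t-a|$ over $S$ is at least $\ln(\mu/2)-1$. Averaging $\ln|F|$ over $S$ and using the bound on $N$ yields $\ln\eta\ge\theta^{-1}\ln\sigma$.

For general $q$, part (i) follows by restricting $F$ to the complex line through the given zero and a maximizer of $|F|$ on $E$. For (ii), consider the points $z'\in[0,1]^{q-1}$ whose fibre in $S$ has length at least $\mu/2$. They form a set of measure at least $\mu/2$. Apply the case $q=1$ on each such fibre, then fix the first coordinate and use induction on $q$. ∎

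We need the one-point form of the Ohsawa–Takegoshi theorem [16]; see also [17, §3]. Let $\Omega\subset\mathbb C^q$ be a bounded pseudoconvex domain, and let $u$ be plurisubharmonic on it with $u(z_0)>-\infty$. Then there is a holomorphic function $F$ on $\Omega$ with

$$F(z_0)=1,\qquad\int_\Omega|F|^2\exp(-u)\le C_\Omega\exp(-u(z_0)),\tag{7.1}$$

where $C_\Omega$ depends only on $q$ and the diameter of $\Omega$. This applies to the convex domain $\Omega_r$.

**Lemma 7.2 (Schwarz Lemma for Random Points).** *With probability at least $1-C\exp(-cn)$, the following holds for all $J\ge1$. If $G$ is holomorphic on $\Omega_r$, satisfies $|G|\le1$, and vanishes to order $J$ at $n/8$ or more of $e_1,\dots,e_n$, then $\|G\|\le\exp(-cJn^{1/q})$.*

*Proof.* By enlarging $C$, we may assume that $n$ is large. Partition $E$ into $N_0=N_0(q,r)$ cubes of side at most $r/2$. Let $k=\lfloor c_0n^{1/q}\rfloor$ for a small constant $c_0$. The real functions that are polynomials of degree less than $2k$ in each variable on each small cube form a space of dimension $V=N_0(2k)^q$.

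Their sublevel sets have VC dimension at most $V$. By the VC inequality [18, Theorems 12.5 and 13.9], the empirical and true probabilities of all these sets differ by at most $1/16$, except with probability

$$8(3n/V)^V\exp(-n/8192).$$

For $c_0$ small, this is at most $C\exp(-cn)$. We work outside the exceptional event.

Let $F$ be holomorphic and bounded by 1 on $\Omega_{r/2}$, with zeros at $n/8$ or more sample points. On each small cube, truncate its Taylor series at the centre to degree less than $k$ in each variable. By Cauchy's estimates, the resulting piecewise polynomial $P$ satisfies $|F-P|\le\eta:=q2^{q-k}$ on $E$.

The set $\{|P|^2\le\eta^2\}$ contains at least $n/8$ sample points. Its probability is therefore at least $1/16$, and its Lebesgue measure is at least $1/(16\Lambda)$. On this set $|F|\le2\eta$. Lemma 7.1(ii), with radius $r/2$, gives

$$\|F\|\le C\exp(-cn^{1/q}).\tag{7.2}$$

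Now take $G$ as in the statement, and $z_0\in E$ with $G(z_0)\ne0$. Apply (7.1) with $u=(2q/J)\ln|G|$. Near a zero $e_i$ of order $J$, the weight $\exp(-u)$ is at least a positive multiple of $|z-e_i|^{-2q}$. This is not locally integrable, so $F(e_i)=0$.

Since $u\le0$, the mean value inequality gives $|F|\le C|G(z_0)|^{-q/J}$ on $\Omega_{r/2}$. Applying (7.2) to a multiple of $F$, we get

$$1=|F(z_0)|\le C\exp(-cn^{1/q})\,|G(z_0)|^{-q/J}.$$

For large $n$, this rearranges to the claim. ∎

We now prove the theorem. For $A=\{\phi>t\}$ and a label $y$, put

$$G_{y,A}(z)=\frac{P_y^z(A)-P_y^{e_0}(A)}{2\nu(\mathcal X)},$$

and let $\mathcal G$ be the family of these functions. They are real on $E$ and bounded by 1 on $\Omega_r$. By uniqueness, the holomorphic extensions are finitely additive in $A$. With $\bar\nu=\nu/\nu(\mathcal X)$, this gives

$$|G_{y,A}-G_{y,A'}|\le\bar\nu(A\triangle A')\quad\text{on }\Omega_r.$$

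Suppose $N$ of the sets $A$ are pairwise $\tau$-separated in this distance. Then $\lceil2\tau^{-1}\ln N\rceil$ samples from $\bar\nu$ distinguish all of them with positive probability. Thus $N=O(\lceil2\tau^{-1}\ln N\rceil^p)$, which implies $N=O((\tau^{-1}\ln(2/\tau))^p)$.

For each integer $b\ge1$, the family $\mathcal G$ therefore has a $2^{-b}$-net $\mathcal G_b\subset\mathcal G$, in the supremum norm on $\Omega_r$, of size $O(b^p2^{pb})$. The sets indexing this net do not depend on the training domains. We condition on $e_0$.

**Step 1: few domains have a stable order.** Set

$$\ell=p+\lfloor(m-p)/2\rfloor,\qquad\lambda=\exp\big(-p/(\ell-p)\big).$$

Then $p<\ell\le n$. The inequality $\exp(-x)<1/(1+x)$ for $x>0$ gives $(1-\lambda)\ell>p$.

Write $D^\alpha G=(r/2)^{|\alpha|}\partial^\alpha G/\alpha!$. Cauchy's estimates give $|D^\alpha G|\le\sup_{\Omega_r}|G|$ on $\Omega_{r/2}$. For real $b>0$, define

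$$\operatorname{ord}_b(G,e)=\min\{|\alpha|:|D^\alpha G(e)|>2^{-b}\},$$

with $\min\emptyset=\infty$. This is nonincreasing in $b$. Call $e$ *$b$-stable* for $G$ if

$$1\le\operatorname{ord}_b(G,e)=\operatorname{ord}_{\lambda b}(G,e)\le b.$$

*Claim.* Almost surely there is $b_*$ such that, for every integer $b\ge b_*$ and every $G\in\mathcal G$, fewer than $\ell$ of $e_1,\dots,e_n$ are $b$-stable.

Suppose $e$ is $b$-stable for $G$. Then there are a multi-index $\alpha$ with $|\alpha|<b$ and a coordinate $k$ such that

$$|D^\alpha G(e)|\le2^{-b},\qquad|D^{\alpha+1_k}G(e)|>2^{-\lambda b}.$$

Let $H\in\mathcal G_b$ be within $2^{-b}$ of $G$. For large $b$, the point $e$ lies in

$$S(H,\alpha,k)=\big\{x\in E:\ |D^\alpha H(x)|\le2^{1-b},\ \ |D^{\alpha+1_k}H(x)|\ge2^{-\lambda b-1}\big\}.$$

Consider a unit segment in $E$, parallel to the $k$th axis, that meets this set. By Lemma 7.1(i), $D^{\alpha+1_k}H$ has $O(b)$ zeros on it. Moreover,

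$$\partial_kD^\alpha H=(2/r)(\alpha_k+1)D^{\alpha+1_k}H.$$

So the segment splits into $O(b)$ intervals on which $D^\alpha H$ is monotone. In each of them, $S(H,\alpha,k)$ has length at most $8\cdot2^{-(1-\lambda)b}$.

By Fubini's theorem, $S(H)=\bigcup_{\alpha,k}S(H,\alpha,k)$ has probability $O(b^{q+1}2^{-(1-\lambda)b})$. The probability that some $S(H)$, $H\in\mathcal G_b$, contains $\ell$ sample points is therefore

$$O\big(b^{\,p+(q+1)\ell}\,2^{(p-(1-\lambda)\ell)b}\big).$$

This is summable in $b$, and the Borel–Cantelli lemma proves the claim.

**Step 2: small values force high orders.** Suppose $G\in\mathcal G$ satisfies $|G(e_i)|\le\varepsilon$ for all $i$. Put $L=\log_2(1/\varepsilon)$. Below, $L$ is large, with a threshold that does not depend on $G$.

Let $b_0=\lceil\sqrt L\rceil$ and $b_t=\lceil b_{t-1}/\lambda\rceil$, and let $T$ be the last index with $b_T\le L$. Since $\ell-p\ge(m-p)/3$,

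$$T=\frac{\ell-p}{2p}\ln L+O(1)\ \ge\ \frac{m-p}{7p}\ln L.\tag{7.3}$$

Also $b_0\ge\max(T,b_*)$.

The orders $o_i(t)=\operatorname{ord}_{b_t}(G,e_i)$ are nonincreasing in $t$, and they are at least 1 for $t\le T$. Let $v_i$ count the indices $t\in\{1,\dots,T\}$ for which $e_i$ is not $b_t$-stable.

We have $o_i(0)\ge v_i$. This is immediate if $o_i(0)>b_0$. Otherwise, since $b_{t-1}\le\lambda b_t\le b_t$, the equality $o_i(t)=o_i(t-1)$ implies $b_t$-stability. Each index counted by $v_i$ therefore gives a strict drop in the order.

By Step 1,

$$\frac1n\sum_{i=1}^nv_i\ \ge\ \frac{n-\ell+1}{n}\,T\ \ge\ \frac{m-p}{2m}\,T.$$

We obtain an integer $J=O(\ln L)$ and a set $I$ of indices with $o_i(0)\ge J$ for all $i\in I$, as follows.

- In case (a), take $J=\lceil(m-p)T/(2m)\rceil$ and a single index.
- In case (b), the average of the $v_i$ is at least $T/4$, and each is at most $T$. We may take $J=\lceil T/8\rceil$ and $|I|\ge n/8$.

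**Step 3: high orders force global smallness.** We first make the zeros exact. For $i\in I$, let

$$\omega_i(z)=\prod_{j\in I\setminus\{i\}}\frac{(z-e_j)\cdot(e_i-e_j)}{|e_i-e_j|^2},$$

and let $T_i$ be the Taylor polynomial of $G/\omega_i^J$ at $e_i$ of total degree less than $J$. Put $U=\sum_{i\in I}\omega_i^JT_i$. Then $G-U$ vanishes to order $J$ at every $e_i$ with $i\in I$.

The polynomial $T_i$ does not change if $G$ is replaced by its own Taylor polynomial of degree less than $J$ at $e_i$. Because $o_i(0)\ge J$, the latter is bounded by $J^q2^{-b_0}$ on the polydisc of radius $r/2$ about $e_i$. On a smaller polydisc, whose radius depends only on $r$ and the training domains, $|\omega_i|\ge1/2$. Cauchy's estimates now give

$$\sup_{\Omega_r}|U|\le C_1^J2^{-b_0}\le2^{-\sqrt L/2}$$

for large $L$, where $C_1$ depends only on $q$, $r$ and the training domains.

Apply Lemma 7.1(i) in case (a), and Lemma 7.2 in case (b), to $(G-U)/2$. With (7.3), this yields

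$$\|G\|\le2L^{-\kappa}+2^{-\sqrt L/2}\le3L^{-\kappa}$$

for the stated value of $\kappa$.

Finally, suppose $\mathcal V(\phi,\mathcal E_{avail})\le\varepsilon$. Since $\nu(\mathcal X)\ge1$, every $G_{y,\{\phi>t\}}$ satisfies the hypothesis of Step 2. Hence $\mathcal V(\phi,\mathcal E_{all})\le12\nu(\mathcal X)L^{-\kappa}$ for all small $\varepsilon$. Letting $\varepsilon\downarrow0$ covers zero training variation. Enlarging $C_0$ covers the remaining $\varepsilon\le1$ and ensures $s(\varepsilon)\ge\varepsilon$. ∎

### 7.2 Proof of Theorem 4.2

The threshold $t$ can be absorbed into the output bias. For a fixed input and activation pattern, every preactivation is a polynomial of bounded degree in the $p$ parameters. The subset cut out of $N$ inputs is therefore determined by the signs of $O(N)$ such polynomials. By Warren's bound there are $O(N^p)$ sign vectors [19]. So $\Phi$ has growth exponent $p$, and Theorem 4.1 applies.

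Since $\mathrm{KS}\le\mathrm{TV}$ on the training domains, it remains to prove

$$\mathrm{TV}(\phi_\#P_y^e,\phi_\#P_y^{e'})=O\big(\mathrm{KS}(\phi_\#P_y^e,\phi_\#P_y^{e'})^{1/3}\big),\tag{7.4}$$

uniformly in $\phi,y,e,e'$.

The activation patterns partition $\mathbb R^d$ into boundedly many convex sets, and $\phi$ is affine on each. Log-concavity is preserved by restriction to convex sets and by affine images [20]. Thus $\mu=\phi_\#(P_y^e-P_y^{e'})$ is a linear combination of $O(1)$ log-concave probability measures on $\mathbb R$, with bounded coefficients. Each of these is a point mass or has a log-concave density $f$.

For such a density, rescale the line so that $\sup f=1$. Its variance is then at most 1 [21, Lemma 5.5]. For $0<\eta\le1$, round $f$ down to a multiple of $\eta^2$. By unimodality, the result is a step function with $O(\eta^{-2})$ pieces. Splitting the line at distance $1/\eta$ from the mean and using Chebyshev's inequality bounds the $L^1$ error by $2\eta+\eta^2$. Undoing the rescaling changes neither estimate.

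Round every density in this way, keep the point masses, and call the result $\tilde\mu$. Then $|\mu-\tilde\mu|(\mathbb R)=O(\eta)$. The line splits into $O(\eta^{-2})$ intervals, singletons allowed, on each of which $\tilde\mu$ has one sign. Summing over them,

$$|\mu|(\mathbb R)\le\sum_I|\mu(I)|+O(\eta)=O(\eta^{-2}\,\mathrm{KS}+\eta).$$

Take $\eta=\mathrm{KS}^{1/3}$, or let $\eta\to0$ if $\mathrm{KS}=0$. This proves (7.4). ∎

### 7.3 Proof of Theorem 4.3

For each training set we choose a trigonometric polynomial $g$ that vanishes on it. We approximate $g^J$ in $J$ stages, each using more digits of the coefficients of $g$. The corrections are so small that all possible corrections, for all training sets, can be stored in disjoint parts of one input space. The following lemma provides them.

**Lemma 7.3.** *For each even $J$ there are real polynomials $R_j(x_1,\dots,x_j)$, $1\le j\le J$, homogeneous of degree $J$, with $R_1=x_1^J$ and the following property. Suppose that real numbers $x,x_1,\dots,x_J$ satisfy $|x_j-x|\le h_j$, where $h_1\ge\dots\ge h_J$. Put $\theta_j=2Jh_j$. Then*

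$$|R_{j+1}-R_j|\le(|x|+h_1)^{J-j-1}\,\theta_j\prod_{i\le j}\theta_i\qquad(1\le j<J).\tag{7.5}$$

*If $x=0$, then also $|R_J|\le\prod_{i\le J}\theta_i$.*

*Proof.* Let $u_0=1$ and $u_j(z)=\int_{x_j}^zu_{j-1}(t)\,dt$. By induction, $|u_j|\le\prod_{i\le j}2h_i$ on $[x-h_j,x+h_j]$. Define

$$R_j=J!\int_{x_j}^0\frac{(-t)^{J-j}}{(J-j)!}\,u_{j-1}(t)\,dt.$$

Then $R_1=x_1^J$ and $R_J=J!\,u_J(0)$, which gives the last assertion. For $j<J$, integrating by parts in $R_j$ and using $u_j(x_j)=0$ gives

$$R_{j+1}-R_j=J!\int_{x_{j+1}}^{x_j}\frac{(-t)^{J-j-1}}{(J-j-1)!}\,u_j(t)\,dt.$$

The interval of integration lies in $[x-h_j,x+h_j]$, and $J!/(J-j-1)!\le J^{j+1}$. This proves (7.5). ∎

**Step 1: a function vanishing on the training domains.** Put

$$D=\lfloor m^{1/q}\rfloor,\qquad a=\lceil(m+1)/p\rceil\le2m/p.$$

Since $(D+1)^q>m$, we can fix distinct $k_0,\dots,k_m\in\{0,\dots,D\}^q$. For $\xi\in\mathbb R^{m+1}$, let

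$$g_\xi(e)=\sum_{i=0}^m\xi_i\cos(2\pi k_i\cdot e).$$

For any $m$ training domains, linear algebra gives a vector $\xi$ with $\|\xi\|_\infty=1/4$ such that $g_\xi$ vanishes on all of them. For every $\xi$ of this norm, $|g_\xi|\le m/2$ on $E$. By orthogonality, $|g_\xi(e^*)|\ge1/6$ at some $e^*\in E$.

**Step 2: successive approximations.** Let $J\ge J_0$ be even, where $J_0$ is large in terms of $m,p,q,\delta$. Set

$$M=2^{\lceil\sqrt J\rceil},\qquad w_0=\exp(-10qJD).$$

For $1\le j\le J$, let $b_j$ be the largest integer with

$$M^{ab_j}\le w_{j-1}^{-1/6},\tag{7.6}$$

and put $w_j=w_{j-1}M^{-b_j/2}$. For $J_0$ large, $1\le b_1\le\dots\le b_J$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $\ln(1/w_j)\ge(1+\frac1{24a})\ln(1/w_{j-1})$. Hence

$$\ln(1/w_J)\ge\exp\big(J/(25a)\big).\tag{7.7}$$

For $\|\xi\|_\infty=1/4$, define $\xi^{(j)}$ by truncating each $\xi_i+\frac12$ to $b_j$ digits in base $M$ and then subtracting $\frac12$. Note that $\xi^{(j)}$ determines all earlier truncations. Put $Q_0^\xi=0$ and

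$$Q_j^\xi=-w_0^2\,R_j\big(g_{\xi^{(1)}},\dots,g_{\xi^{(j)}}\big),\qquad\Delta_j^\xi=Q_j^\xi-Q_{j-1}^\xi.$$

Both functions depend on $\xi$ only through $\xi^{(j)}$.

Apply Lemma 7.3 with $x=g_\xi(e)$ and $h_j=(m+1)M^{-b_j}$. For $J_0$ large, $\theta_j\le M^{-b_j/2}$ and $|x|+h_1\le m$. Therefore $|\Delta_j^\xi|\le w_0m^Jw_{j-1}$ on $E$.

Let $\mathcal K=\{-JD,\dots,JD\}^q$ and $\gamma=\exp(-2\pi qJD)/|\mathcal K|$. The bounds $m\le\exp(qD)$ and $|\mathcal K|\le\exp(2qJD)$ give $w_0m^J\le\gamma$. Each $\Delta_j^\xi$ is a real, even trigonometric polynomial with frequencies in $\mathcal K$. Hence

$$\Delta_j^\xi(e)=\sum_{k\in\mathcal K}d^\xi_{j,k}\cos(2\pi k\cdot e),\qquad d^\xi_{j,k}\in\mathbb R,\quad|d_{j,k}^\xi|\le\gamma w_{j-1}.\tag{7.8}$$

On $\Omega_1$ we have $|\gamma\cos(2\pi k\cdot z)|\le1/|\mathcal K|$, so $|\Delta_j^\xi|\le w_{j-1}$ there.

At a zero of $g_\xi$, the last assertion of Lemma 7.3 gives

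$$|Q_J^\xi|\le w_J.\tag{7.9}$$

At $e^*$ we have $|x|\ge1/6$, so (7.5) gives

$$|R_J-x_1^J|\le(|x|+h_1)^J\sum_{j\ge1}(6M^{-1/2})^{j+1}.$$

Since $Jh_1\to0$, it follows that $R_J=(1+o(1))|x|^J$ as $J\to\infty$, uniformly in $\xi$. For $J_0$ large,

$$Q_J^\xi(e^*)\le-\tfrac12w_0^2\,6^{-J}\le-\exp(-23qJD).\tag{7.10}$$

**Step 3: realization by a class of VC dimension $p$.** Let $\mathcal X=[0,2]$, and let class 2 be uniform on $(1,2]$ in every domain. We construct laws $P_1^e$ on $[0,1]$, with density 1 on $[0,\delta]$, and sets $[0,\delta]\subset A_{J,\xi}\subset[0,1]$ such that

$$P_1^e(A_{J,\xi})=\text{const}+Q_J^\xi(e)\qquad\text{for all }e\in E.\tag{7.11}$$

Fix $J$. A *type of level $j$* is a triple $(j,k,\pm)$ with $1\le j\le J$ and $k\in\mathcal K$. For $J_0$ large there are at most $M$ types in total. Identify them with distinct elements of the field $\mathbb F_M$, and identify the base-$M$ digits with $\mathbb F_M$ as well.

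Split the $m+1$ coordinates of $\xi$ into $a$ groups of size at most $p$. For each group and digit position, read the digits as the coefficients of a polynomial over $\mathbb F_M$ of degree less than $p$. The *signature* of $\xi$ at a type of level $j$ is the list of values, at that type, of the $ab_j$ polynomials belonging to the first $b_j$ positions. Two facts follow.

- A signature at level $j$ depends only on $\xi^{(j)}$.
- Signatures at $p$ distinct types of levels at least $j$ determine $\xi^{(j)}$, by polynomial interpolation.

For each type $(j,k,\pm)$ and each possible signature at it, reserve an interval of length $4w_{j-1}$, called a *slot*. By (7.6), the slots for this $J$ have total length at most $4Mw_0^{5/6}$, which is summable in $J$. For $J_0$ large, the slots for all even $J\ge J_0$ therefore fit disjointly into $(\delta,1)$.

Give $P_1^e$ the density $1\pm\frac\gamma2\cos(2\pi k\cdot e)$ on the left half of each slot and $1\mp\frac\gamma2\cos(2\pi k\cdot e)$ on its right half. Give it density 1 elsewhere on $[0,1]$. This is a probability density for $e\in E$. It is holomorphic in $e$ and bounded by 2 on $\Omega_1$, so the problem is $1$-analytic.

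To form $A_{J,\xi}$, start with $[0,\delta]$. For each type $(j,k,\pm)$, select the slot carrying the signature of $\xi$, and add its initial segment of length $2\max(\pm d_{j,k}^\xi,0)/\gamma$. By (7.8), this segment lies in the left half of the slot. Summing the probabilities gives (7.11). Let $\Phi$ consist of the indicators of all the sets $A_{J,\xi}$.

To bound the VC dimension, fix a finite set $S$ and consider the slots that meet $A_{J,\xi}\cap S$. They have distinct types. Keep $p$ of them with the highest levels, or all of them if there are fewer than $p$. In each kept slot, record the rightmost point of $A_{J,\xi}\cap S$.

The recorded set determines $A_{J,\xi}\cap S$. This is clear if it has fewer than $p$ points. Otherwise, let $j$ be the lowest recorded level. The recorded slots determine $J$ and $\xi^{(j)}$, and hence $A_{J,\xi}$ in every slot of level at most $j$. Every slot of higher level that meets $A_{J,\xi}\cap S$ was recorded.

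The class thus cuts out at most $\sum_{i\le p}\binom{|S|}{i}$ subsets of $S$, so its VC dimension is at most $p$.

**Step 4: realization by thresholds when $p=1$.** Here $a=m+1$. For fixed $J$, the truncations $\xi^{(j)}$ form a rooted tree. By (7.6), it has at most $w_{j-1}^{-1/6}$ vertices at depth $j$. Label the vertex $\xi^{(j)}$ by $Q_j^\xi$, and the root by 0.

Traverse the tree depth first, crossing each edge twice and returning to the root. Allot time $w_{j-1}^{1/4}$ to each crossing between depths $j-1$ and $j$. The tour takes time at most $2Jw_0^{1/12}$. For $J_0$ large, the tours for all even $J\ge J_0$ fit consecutively into a compact subinterval of $(\delta,1)$.

During each crossing, let $\Gamma(t,\cdot)$ interpolate between the two labels, using a rescaling of one fixed smooth step function that is constant near its endpoints. Put $\Gamma=0$ outside the tours. Since $|\Delta_j^\xi|\le w_{j-1}$ on $\Omega_1$, the first three $t$-derivatives of $\Gamma$ are $O(w_0^{1/4})$ during the tour for $J$, uniformly on $\Omega_1$. This bound tends to zero as $J\to\infty$. Hence $\Gamma$ is $C^3$ in $t$, and for $J_0$ large these three derivatives have modulus at most $1/2$.

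Give $P_1^e$ the density $1+\partial_t\Gamma(t,e)$ on $[0,1]$, and keep class 2 as before. The problem is $1$-analytic. Each class has a density with uniformly bounded $C^2$ norm on its interval, so the hypotheses of Theorem 4.2 hold. We have $P_1^e([0,t])=t+\Gamma(t,e)$. Thus (7.11) holds with $A_{J,\xi}=[0,t]$, where $t$ is a time at which the tour visits the leaf $\xi^{(J)}$.

**Step 5: conclusion.** Given the training domains, choose $\xi$ as in Step 1. Let $J$ be the least even integer with $J\ge25a\ln\ln(4/\varepsilon)$. For small $\varepsilon$ we have $J\ge J_0$, and (7.7) gives $w_J\le\varepsilon/4$.

In either realization, let $\phi=\mathbf 1_{A_{J,\xi}}$. This feature is 0 on class 2, and it equals 1 with probability at least $\delta$ on class 1. So $\mathcal I(\phi,\mathcal E_{avail})\ge\delta$. By (7.9) and (7.11), $\mathcal V(\phi,\mathcal E_{avail})\le\varepsilon/2$.

The associated classifier has risk $\frac12(1-P_1^e(A_{J,\xi}))$ in domain $e$. By (7.9)–(7.11), both $\mathcal V(\phi,\mathcal E_{all})$ and $\mathrm{err}(f)$ are at least

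$$\tfrac12\big(\exp(-23qJD)-\varepsilon/4\big).$$

Since $23\cdot25\,qaD\le1150\,q\,m^{1+1/q}/p$, this strictly exceeds the claimed bound for all sufficiently small $\varepsilon$.

Finally, in the threshold realization, the network $\mathrm{ReLU}(N(t-x)+1)-\mathrm{ReLU}(N(t-x))$ agrees with $\mathbf 1\{x\le t\}$ outside an interval of length $1/N$. The densities are bounded, so its variations in TV differ from those of the threshold by $O(1/N)$. Its informativeness is at least $\delta$ once $t+1/N\le1$. Taking $N$ large completes the proof. ∎
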